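# Spectra of polarized regular graphs: from the ellipse to its foci

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polarized regular graph carries the matrix $p_+D+p_-D^T$, where $D$ is the adjacency matrix of a digraph with in- and out-degree $k$. Using only the local tree structure, Neri and Metz derived a law for its eigenvalues that fills an ellipse. We ask whether the local structure forces this law, and how small the spectrum can be. For every $k\ge2$ we construct locally tree-like graphs whose eigenvalue distribution converges, for all $p_\pm\ge0$, to the real Kesten–McKay law between the foci. No smaller convex support is possible. The graphs can be Cayley graphs of large girth, or expanders, or multigraphs with entirely real spectrum. The first family disproves Lück's determinant approximation conjecture for free groups of every finite rank $k\ge2$. The focus is also an asymptotic lower bound for the eigenvalue that governs biased diffusion. Multigraphs attain this bound asymptotically for even $k$ and $2^{m-1}k$ vertices with $\sqrt k\ll m\ll k$. For fixed even $k$ we come within a factor $1+1/\sqrt2$ of it.

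***Introduction.*** The Kesten–McKay law is useful far beyond random graphs because it needs no randomness. It describes every sequence of regular graphs with few short cycles [1]. Physical quantities computed on the Bethe lattice therefore apply to any network that resembles it locally.

Neri and Metz [2] obtained a non-Hermitian counterpart by solving the resolvent equations of Rogers and Pérez Castillo [3] on a polarized Bethe lattice. The law is supported on an ellipse, whose rightmost point gives the convergence rate of a biased diffusion. They derive it for a typical random graph, and conjecture that the method is exact on locally tree-like graphs. In the fully directed case, the law for the uniformly random graph has been proved by He and Huang [4], and the modulus of the second eigenvalue is known asymptotically [5].

Non-Hermitian spectra need not be determined locally. Opening a Hatano–Nelson ring makes its spectrum real [6], and Jordan blocks show the same discontinuity [7]. These examples have a boundary, which a regular graph lacks. On lamplighter groups and de Bruijn graphs, cancellations split the adjacency operator into finite chains [8]. On quotients of the Heisenberg group, Boschheidgen [9] found large nilpotent blocks, from which Kammeyer [10] disproved determinant approximation for that group. All of these graphs have short cycles through every vertex, so they do not test the law of Ref. [2].

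In this work we show that the ellipse can collapse onto its focal segment on locally tree-like regular graphs. The main tool is a sequence of edge phases that blocks all transmission, and that can be rebuilt after each abelian lift of the graph. We then show that the focus also limits how fast a biased diffusion can converge.

***Graded matrices.*** A *graph* will be a finite directed multigraph on $N$ vertices with all in- and out-degrees equal to $k\ge2$. Loops are allowed. Let $D_{vu}$ count the edges $u\to v$, and put
$$A=p_+D+p_-D^T,\qquad p_\pm\ge0 .$$
We write $\mu_A$ for the empirical eigenvalue distribution of $A$.

Cycles and girth ignore orientations. The ensemble of Ref. [2] consists of the graphs of girth at least three. A sequence is *locally tree-like* if, for each $\ell$, the fraction of vertices on cycles of length at most $\ell$ tends to zero.

The Neri–Metz ellipse has semi-axes $\sqrt H\pm(2k-1)p_+p_-/\sqrt H$, where
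$$2H=k(p_+^2+p_-^2)+\sqrt{k^2(p_+^2-p_-^2)^2+4(k-1)^2p_+^2p_-^2}.$$
Its foci are therefore $\pm f$, with
$$f=2\sqrt{(2k-1)p_+p_-}.$$
Let $\mu_{\rm KM}$ be the Kesten–McKay law on the focal segment,
$$d\mu_{\rm KM}=\frac k\pi\,\frac{\sqrt{f^2-x^2}}{4k^2p_+p_--x^2}\,dx,\qquad |x|\le f, \tag{1}$$
with $\mu_{\rm KM}=\delta_0$ when $f=0$. By McKay's theorem, this is the limit law of the symmetric matrix $\sqrt{p_+p_-}\,(D+D^T)$ on any locally tree-like sequence.

Call an operator $M$ on a finite-dimensional Hilbert space *graded* if the space is an orthogonal sum $\bigoplus_{j\in\mathbb Z}V_j$ with $MV_j\subset V_{j+1}$. The next lemma is the imaginary gauge transformation of Ref. [6].

**Lemma 1.** *If $M$ is graded, then $p_+M+p_-M^*$ and $\sqrt{p_+p_-}\,(M+M^*)$ have the same characteristic polynomial.*

*Proof.* Orthogonality gives $M^*V_j\subset V_{j-1}$. For $p_\pm>0$, conjugate by the operator equal to $(p_+/p_-)^{j/2}$ on $V_j$. The other cases follow by continuity. ∎

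A graph is *$\varepsilon$-graded* if $D$ is graded on a subspace of dimension at least $(1-\varepsilon)N$ that is invariant under $D$ and $D^T$. It is *graded* if $D$ is graded on $\mathbf 1^\perp$, the orthogonal complement of the constants.

***The collapse of the spectrum.*** Let $F$ be the free group on $a_1,\dots,a_k$. Our main result is the following.

**Theorem 1.** *For every $k\ge2$ there is a locally tree-like sequence of connected graphs such that, for all $p_\pm\ge0$, $\mu_A\to\mu_{\rm KM}$ weakly and a fraction $1-o(1)$ of the eigenvalues is real. The sequence can be chosen to have any one of the following properties.*

*(a) The graphs are the Cayley graphs of finite groups $F/R_i$, where $R_0\supset R_1\supset\cdots$ are normal subgroups with trivial intersection. In particular the girth tends to infinity. For any prime $q\mid k$, the quotients can be taken to be $q$-groups.*

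*(b) All eigenvalues of $A$ are real for all $p_\pm\ge0$, and the number of cycles of each fixed length stays bounded.*

*(c) The graphs have girth at least three, and the second largest eigenvalue of $D+D^T$ is at most $2k-1/44$.*

Thus neither large girth nor expansion restores the elliptic law. Some short cycles are unavoidable in (b), since a real spectrum at $p_-=0$ forces $\operatorname{Tr}D^2\ge k^2$. The collapse cannot go further:

**Proposition 1.** *Fix $k$ and $p_\pm$. If $\mu$ is a weak limit of $\mu_A$ along a locally tree-like sequence, then the convex hull of its support contains $[-f,f]$.*

Both statements are proved in Supplemental material 1. They do not contradict the prediction of Ref. [2] for the uniformly random graph. At a fixed regularizer $\eta>0$, the Hermitized resolvent is still determined locally. What fails on our graphs is the exchange of the limits $\eta\to0$ and $N\to\infty$.

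Two limiting cases deserve comment.

*1. No bias.* For $p_+=p_-$ the ellipse is its own focal segment, and the two laws agree.

*2. Full bias.* For $p_+=1$ and $p_-=0$, all but $o(N)$ eigenvalues of $D$ vanish. The random graph instead has the limiting density [4]
$$\frac{k^2(k-1)}{\pi(k^2-|\lambda|^2)^2},\qquad |\lambda|<\sqrt k. \tag{2}$$
This difference bears on the determinant approximation conjecture [11]. It asserts that the Fuglede–Kadison determinant $\Delta$ of a matrix over a rational group ring is the limit of the normalized determinants in the finite quotients, along any chain as in (a).

**Corollary 1.** *Let $k\ge2$ and $T=1-a_1-\dots-a_k\in\mathbb ZF$. Along the chain of $q$-groups in Theorem 1(a), the matrices $T_i$ of $T$ on $\mathbb C[F/R_i]$ are invertible, and*
$$\lim_i|\det T_i|^{1/[F:R_i]}=1<\frac{k^{k/2}}{(k+1)^{(k-1)/2}}=\Delta(T).$$

*Proof.* We have $T_i=I-D$. Over $\mathbb F_q$, a $q$-group acts by unipotent triangular matrices in a suitable basis. Hence $\det T_i\equiv(1-k)^N\equiv1\pmod q$, and $\det T_i$ is a nonzero integer. Only $o(N)$ eigenvalues of $D$ are nonzero, so $1\le|\det T_i|\le(k+1)^{o(N)}$.

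The Brown measure of $a_1+\dots+a_k$ is (2) [12]. It gives mass $(k-1)t/(k^2-t)$ to the disc $|\lambda|^2\le t$. Averaging $\log|1-\lambda|$ over circles gives
$$\log\Delta(T)=\frac12\int_1^k\Big(1-\frac{(k-1)t}{k^2-t}\Big)\frac{dt}t .$$
This is positive and yields the stated value. ∎

The passage from nilpotency to determinants follows Kammeyer [10], who treats the Heisenberg group and various groups containing it. A failure along locally convergent graphs, rather than group quotients, appears in Ref. [13]. We know of no earlier counterexample for a free group.

***The fastest biased diffusion.*** The diffusion with generator $A-k(p_++p_-)I$ converges at the rate
$$g=k(p_++p_-)-\Lambda,$$
where $\Lambda$ is the largest real part of an eigenvalue of $A$ on $\mathbf 1^\perp$. Ref. [2] obtains for $\Lambda$ the major semi-axis $\Lambda_{\rm NM}$.

Without bias, this value is asymptotically optimal by the Alon–Boppana theorem [14]. At full bias it is not, since de Bruijn graphs have $\Lambda=0$ [15]. At intermediate bias, however, de Bruijn graphs give only $\Lambda\to2k\sqrt{p_+p_-}$ [8], which is of order $k$ rather than $\sqrt k$.

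**Theorem 2.**

*(a) Fix $p_\pm>0$. Every sequence of graphs with $\log N/\sqrt k\to\infty$ has $\Lambda\ge(1-o(1))f$. This includes fixed $k$.*

*(b) Let $k\to\infty$ through even values, with $m\to\infty$ and $m=o(k)$. There are graded graphs with $N=2^{m-1}k$ such that, for all $p_\pm\ge0$, the eigenvalues of $A$ on $\mathbf 1^\perp$ are real with modulus at most $(1+o(1))f$.*

*(c) For every even $k$ and every $N=2^m\ge2$, there is a graded graph such that, for all $p_\pm\ge0$, these eigenvalues are real with modulus at most $(1+1/\sqrt2)f$.*

The proof is in Supplemental material 2. Put $\alpha=p_-/p_+$. For $\sqrt k\ll m\ll k$, parts (a) and (b) determine the optimum over all graphs of that size:
$$\frac{\min\Lambda}{f}\to1,\qquad\text{whereas}\qquad \frac{\Lambda_{\rm NM}^2}{f^2}\to1+\frac{(1-\alpha)^4}{8\alpha(1+\alpha^2)} .$$
In this regime the Neri–Metz rate is beaten at every nonzero bias.

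For fixed $k$, write $\Lambda_{\rm NM}/f=(y+y^{-1})/2$, where $y^2=H/((2k-1)p_+p_-)$. Since $H\ge kp_+^2$, we have $y^2>1/(2\alpha)$. The graphs in (c) therefore beat the Neri–Metz rate whenever $\alpha\le1/20$.

***Conclusions.*** The sparse elliptic law does not follow from the local tree structure. The smallest convex support compatible with that structure is the focal segment, and it occurs for every degree $k\ge2$ and every bias. For the extreme eigenvalue we have identified the optimum only at growing connectivity. Whether $\Lambda=f+o(1)$ is possible for fixed $k$ and $0<\alpha<1$ remains open.

---

# Supplemental material 1: Construction of the graphs

## 1. Introduction

A walk may cross an edge in either direction. It is *reduced* if it never immediately reverses a step. Its *winding* is the number of forward steps minus the number of backward steps.

By Lemma 1, the spectra of $A$ and $\sqrt{p_+p_-}\,(D+D^T)$ on an $\varepsilon$-graded graph agree except for at most $\varepsilon N$ eigenvalues. By McKay's theorem, Theorem 1 follows once we construct locally tree-like, $o(1)$-graded graphs with the listed properties. Taking disjoint copies of a graph changes neither eigenvalue distribution.

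## 2. Walls

Consider linear maps $M_t:\mathcal H_{t-1}\to\mathcal H_t$, $1\le t\le r$, between finite-dimensional Hilbert spaces. To a nearest-neighbour path in $\{0,\dots,r\}$ we associate a product, using $M_t$ for a step $t-1\to t$ and $M_t^*$ for the reverse step. The sequence is a *wall* if this product vanishes for every path from $0$ to $r$.

A single zero map is a wall. We use two further facts.

- An orthogonal sum of sequences is a wall if and only if each summand is one.
- A sequence containing a wall as a consecutive subsequence is a wall. Indeed, any path from $0$ to $r$ contains a crossing of that subinterval which stays inside it.

A *ring* is an operator $M$ on $\bigoplus_{t\in\mathbb Z/L}\mathcal H_t$ acting by maps $M_t:\mathcal H_{t-1}\to\mathcal H_t$.

**Lemma 2.** *If $r\le L$ consecutive maps of a ring form a wall, then the ring is graded.*

*Proof.* After relabelling, $M_1,\dots,M_L$ is a wall, with $\mathcal H_L$ a second copy of $\mathcal H_0$. Let $U_t\subset\mathcal H_t$ be spanned by the ranges of the products along all paths from $0$ to $t$. Then $U_0=\mathcal H_0$ and $U_L=0$. Moreover $M_tU_{t-1}\subset U_t$ and $M_t^*U_t\subset U_{t-1}$. The last inclusion gives $M_tU_{t-1}^\perp\subset U_t^\perp$.

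Put $V_t=U_t$ for $0\le t<L$ and $V_{t-L}=U_t^\perp$ for $0<t<L$. This is a grading, because $MV_{-1}\subset\mathcal H_0=V_0$ and $MV_{L-1}=0$. ∎

## 3. Rebuilding a wall after a lift

Fix a prime $q\mid k$ and put $\zeta=e^{2\pi i/q}$. For a graph $G$ with edge set $E$ and a function $s:E\to\mathbb F_q$, define
$$D[s]_{vu}=\sum_{e:u\to v}\zeta^{s(e)} .$$
We say that $G$ *admits a wall* if $D[s_1],\dots,D[s_r]$ is a wall for some $s_1,\dots,s_r$.

We use two kinds of covering graph. The first is $G\times\mathbb Z/L$, with an edge $(u,t)\to(v,t+1)$ for each edge $u\to v$.

For the second, take a finite $\mathbb F_q$-vector space $W$, a map $\omega\in GL(W)$ and a function $c:E\to W$. The *affine lift* $G'$ has the edges
$$(u,x)\to(v,\ \omega x+c(e)),\qquad e:u\to v,\quad x\in W .$$
The functions on $G'$ split orthogonally into the spaces $\mathcal H_\xi=\{\phi(u)\zeta^{-\xi(x)}\}$, indexed by $\xi\in W^*$. Pull $s$ back to the edges of $G'$. Substitution shows that
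$$D'[s]:\mathcal H_\xi\to\mathcal H_{\xi\omega^{-1}}\quad\text{acts on }\phi\text{ as}\quad D[s+\xi\omega^{-1}c]. \tag{S1}$$

**Lemma 3.** *The graph with one vertex and $k$ loops admits a wall. If $G$ admits a wall, then so do its connected components, the graphs $G\times\mathbb Z/L$, and all its affine lifts.*

*Proof.* On one vertex, let $s$ take each value $k/q$ times. Then $D[s]=0$.

Now let $s_1,\dots,s_r$ give a wall on $G$. Its restriction to a component is an orthogonal summand. Its pullback to $G\times\mathbb Z/L$ is a sum of $L$ copies.

For an affine lift, list $W^*$ as $\xi^{(0)},\dots,\xi^{(|W|-1)}$. For $t=jr+i$, with $0\le j<|W|$ and $1\le i\le r$, put
$$s'_t=s_i-\xi^{(j)}\omega^{-t}c .$$
By (S1), the sequence $D'[s'_t]$ is the orthogonal sum over $\xi\in W^*$ of the sequences $D[s'_t+\xi\omega^{-t}c]$. The summand $\xi=\xi^{(j)}$ contains the original wall in positions $jr+1,\dots,jr+r$. Every summand is therefore a wall, and so is the sum. ∎

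## 4. Cayley graphs: proof of Theorem 1(a)

Let $G_i$ be the Cayley graph of $F/R_i$, with edges $x\to xa_j$, starting from $R_0=F$. Suppose that $F/R_i$ is a finite $q$-group and that $G_i$ admits a wall of length $r$.

Take a power $L$ of $q$ and put $Y=G_i\times\mathbb Z/L$. Let $\tilde Y$ be the affine lift of $Y$ with $W=\mathbb F_q^{E(Y)}$, $\omega=I$, and $c(e)$ the basis vector of $e$. This is the classical mod-$q$ homology construction.

*The group.* A word read from any vertex of $Y$ closes exactly when it lies in the normal subgroup
$$R'=\{w\in R_i:\ w\text{ has exponent sum }0\bmod L\}.$$
It closes in $\tilde Y$ exactly when, in addition, its class in $H_1(Y;\mathbb F_q)$ vanishes. Each component of $Y$ has fundamental group $R'$, so this means that the word lies in
$$R_{i+1}=[R',R']\,(R')^q .$$
This subgroup is normal in $F$ and has $q$-power index. Every component of $\tilde Y$ is a copy of $G_{i+1}$, which admits a wall by Lemma 3.

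*The girth.* A shortest nonempty reduced closed walk in $Y$ is a cycle, so its homology class is nonzero. Hence the girth of $G_{i+1}$ exceeds that of $Y$, which is at least that of $G_i$. It follows that $\bigcap_iR_i=\{1\}$.

*The grading.* By (S1), the adjacency matrix of $\tilde Y$ is the orthogonal sum of the matrices $D_Y[s]$ over all $s:E(Y)\to\mathbb F_q$. Each is a ring with maps $D_{G_i}[s_t]$, $t\in\mathbb Z/L$. For uniform $s$, the $s_t$ are independent and uniform.

A given block of $r$ consecutive maps therefore equals the chosen wall with probability at least $q^{-r|E(G_i)|}$. By Lemma 2, $\tilde Y$ is $\varepsilon$-graded with
$$\varepsilon=\big(1-q^{-r|E(G_i)|}\big)^{\lfloor L/r\rfloor}.$$
Choosing $L$ so that $\varepsilon\le1/(i+1)$ completes the induction. ∎

## 5. Real spectrum: proof of Theorem 1(b)

Take $W=\mathbb F_{q^m}$, and let $\omega$ be multiplication by a generator of $W^\times$. Put $L=q^m-1$. The functionals
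$$\xi_t(x)=\operatorname{Tr}_{W/\mathbb F_q}(\omega^{-t}x),\qquad t\in\mathbb Z/L,$$
list the nonzero elements of $W^*$, and any $m$ consecutive ones form a basis. By (S1), the affine lift satisfies
$$D'=D\oplus M,\qquad M\text{ the ring with }M_t=D[\xi_tc]. \tag{S2}$$
All new eigenvalues thus belong to a single ring.

Start from the one-vertex graph $G_0$. Suppose that $G_i$ is graded and admits a wall $s_1,\dots,s_r$. Take $m>\max(r,i)$, and choose the $c(e)$ independently and uniformly subject to
$$\xi_t(c(e))=s_t(e),\qquad 1\le t\le r .$$
Each $c(e)$ has $q^{m-r}$ possible values. For every choice, the lift $G_{i+1}$ is graded by (S2) and Lemma 2, and admits a wall by Lemma 3.

A graded graph is connected, since $k$ is a simple eigenvalue of $D$. Its matrix $A$ has real spectrum by Lemma 1. It remains to control the cycles.

*Winding zero.* Let $\gamma_i$ be the least length of a nonempty reduced closed walk of winding zero in $G_i$. Fix such a walk of length $\gamma_i$. It lifts to a cycle in $G_i\times\mathbb Z$. Let $n_{e,j}$ be its signed number of crossings of $e$ between heights $j-1$ and $j$. Some $n_{e,j}$ equals $\pm1$.

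The lift of the walk to $G_{i+1}$ sends $x$ to
$$x+\sum_e\Big(\sum_jn_{e,j}\omega^{-j}\Big)c(e).$$
The relevant $j$ lie among $\gamma_i$ consecutive integers. If $m\ge\gamma_i$, one of the inner sums is therefore nonzero. The walk then has a closed lift with probability at most $q^{r-m}$. There are finitely many such walks, so for large $m$ some choice of $c$ gives $\gamma_{i+1}>\gamma_i$.

*Nonzero winding.* A closed walk of winding $d$ acts on $W$ by $x\mapsto\omega^dx+b$ for some $b$. If $0<|d|<L$, it has exactly one closed lift.

Now fix $\ell$. For large $i$, no reduced closed walk of length $\ell$ has winding zero, and each of the others has exactly one closed lift to $G_{i+1}$. Their number is eventually constant, while $N\to\infty$. ∎

## 6. Expanders: proof of Theorem 1(c)

Here we use the lamplighter cancellation [8] in the fibres over a random base. Fix $\ell$ and put $\nu=2\ell+1$. We choose large integers $h$, $L$ and $n$ in this order, with $L>\nu$ and $3\nmid L$.

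The base $B$ has three layers $0,1,2$, each a copy of $\{1,\dots,n\}$. Vertex $u$ of layer $0$ sends a bundle of $k$ parallel edges, indexed by $a\in\mathbb Z/k$, to vertex $u$ of layer $1$. From layer $1$ to layer $2$, and from layer $2$ to layer $0$, we place $k$ independent uniform perfect matchings.

Let $\Gamma=S_h\times\mathbb Z/k$ and $Z=\Gamma^L$, with the cyclic shift $(\sigma z)_j=z_{j-1}$. The graph $G$ has the edges
$$(u,z)\to(v,\ c(e)\,\sigma z),\qquad e:u\to v,\quad z\in Z .$$
The elements $c(e)\in Z$ are independent. On matching edges they are uniform. On edge $a$ of a bundle they are chosen as follows:

- the $S_h$-parts of coordinates $1,\dots,\nu$ are independent and uniform;
- the $\mathbb Z/k$-part of coordinate $1$ is $a$;
- all other parts are trivial.

**Grading.** Split $\ell^2(Z)$ into isotypic components $\mathcal K_\pi$, indexed by tuples $\pi=(\pi_1,\dots,\pi_L)$ of irreducible representations of $\Gamma$. Left translations preserve these components, and $\sigma$ shifts their indices. Since $3\nmid L$, the matrix $D$ is a sum of rings, one for each shift orbit. Each ring visits every member of its orbit in every layer.

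Suppose that $\pi_1$ is the character $e^{2\pi ia/k}$ of the factor $\mathbb Z/k$, and that $\pi_2,\dots,\pi_\nu$ are trivial. The $k$ translations of a bundle then act on $\mathcal K_\pi$ as the $k$ distinct $k$th roots of unity. Hence the map into this component of layer $1$ is zero, and its ring is graded by Lemma 2.

The weights $\dim\mathcal K_\pi/|Z|$ form a product probability measure, under which this pattern has probability $|\Gamma|^{-\nu}$. Thus every outcome $G$ is $\varepsilon$-graded with
$$\varepsilon=(1-|\Gamma|^{-\nu})^{\lfloor L/\nu\rfloor}.$$
Once $h$ is fixed, we choose $L$ so that $\varepsilon\le1/\ell$ and $|Z|\ge4k^2$.

**Short cycles.** We use a standard exposure argument [16]. Follow a point under a reduced word of length at most $b$ in independent uniform permutations of $n'$ points, revealing values as needed. A newly revealed value is a *coincidence* if it was visited before. At each step this has conditional probability at most $b/(n'-b)$. The number of coincidences is the cycle rank of the graph traced by the trajectory.

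Condition on $B$, and fix a nonempty reduced closed walk in it of length at most $\ell$ and winding $d$. Lift it from a uniform $z\in Z$. The content of coordinate $\ell+1$ stays within coordinates $1,\dots,\nu$. Its $S_h$-part is multiplied by a nonempty reduced word $w$ in independent uniform permutations.

The lift closes only if $wz_{\ell+1}=z_{\ell+1+d}$ in $S_h$. For $d\ne0$ this has probability $1/h!$. For $d=0$ the word must fix the point $1$, which requires a coincidence and has probability at most $\ell^2/(h-\ell)$.

The expected fraction of vertices on cycles of length at most $\ell$ is therefore at most $(2k)^{\ell+1}\ell^2/(h-\ell)$, whatever $L$ and $n$ are. Choose $h$ to make this at most $1/(2\ell)$. With probability at least $1/2$, the fraction is at most $1/\ell$.

There are no loops or oppositely directed pairs of edges. Parallel edges in $G$ require two parallel matching edges of $B$ with equal $c(e)$. This has probability at most $k^2/|Z|\le1/4$.

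**Expansion.** Let $X$ be layer $2$ of $G$. Going backward along one incoming matching and forward along another defines a permutation $g_1$ of $X$. Two outgoing matchings similarly define $g_2$. The shifts cancel, so
$$g_i(u,z)=(\tau_i(u),\,b_i(u)z),$$
where the $\tau_i\in S_n$ and $b_i(u)\in Z$ are independent and uniform. Put $K=g_1+g_1^{-1}+g_2+g_2^{-1}$.

On mean-zero functions of $u$ alone, Friedman's theorem for two uniform permutations gives $\|K\|\le2\sqrt3+o(1)$ with probability tending to one [17]. Let $K'$ be the restriction of $K$ to functions with zero sum on each fibre. We bound it by the trace method of Ref. [16].

Expand $\operatorname{Tr}(K')^{2j}$ into $16^j$ words and reduce each one. Every $u$ with a closed trajectory under the $\tau_i$ contributes $|Z|\mathbf 1[b=1]-1$, where $b$ is the product of the elements $b_i(\cdot)^{\pm1}$ along the trajectory. If some edge is crossed exactly once, then $b$ is uniform given the $\tau_i$, and the contribution has mean zero. In all cases it is at most $|Z|$.

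A nonempty reduced closed trajectory with exactly one coincidence follows a path to a cycle, goes around the cycle and returns. If no edge is crossed exactly once, it goes around at least twice, so the word is a proper power. Two or more coincidences have probability at most $(2j)^4/(n-2j)^2$.

It remains to count the words that reduce to the identity or to a proper power. The 4-regular tree has norm $\sqrt{12}$, and its sphere of radius $l$ has at least $3^l$ points. By symmetry, at most $12^j3^{-l/2}$ words reduce to a given element of length $l$.

A proper power of length $l$ has the reduced form $vw^tv^{-1}$ with $t\ge2$. It is determined by $|v|$, $|w|$ and its first $\lfloor l/2\rfloor$ letters, so there are $O(l^23^{l/2})$ of them. The required number of words is thus $O(j^312^j)$.

Take $j=\lceil2\log n/\log(4/3)\rceil$. For large $n$ we obtain
$$\mathbb E\operatorname{Tr}(K')^{2j}\le C|Z|j^4\big(n\,12^j+16^j/n\big)\le C'|Z|j^4(8\sqrt3)^j .$$
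Since $8\sqrt3<14$, the norm of $K$ on mean-zero functions is at most $\sqrt{14}<4-\tfrac14$ with probability tending to one.

On this event, let $\phi$ be a function on $G$, with mean $\bar\phi$ on $X$. Put
$$\mathcal E=\sum_{u\to v}|\phi(u)-\phi(v)|^2=\langle\phi,(2k-D-D^T)\phi\rangle .$$
Then
$$\tfrac14\sum_{x\in X}|\phi(x)-\bar\phi|^2\le\sum_{i=1}^2\sum_{x\in X}|\phi(g_ix)-\phi(x)|^2\le2\mathcal E .$$
Each other layer is joined to $X$ by a perfect matching, so it contributes at most $2\mathcal E+16\mathcal E$ to $\|\phi-\bar\phi\|^2$. In total $\|\phi-\bar\phi\|^2\le44\,\mathcal E$, which is the claimed spectral gap.

For large $n$, all the required events hold together with positive probability. Letting $\ell\to\infty$ finishes the proof. ∎

## 7. Proof of Proposition 1

A closed walk on a tree crosses each edge equally often in both directions. If its length is $j$, its weight is therefore $(p_+p_-)^{j/2}$. Since $\|A\|\le k(p_++p_-)$, it follows that $\int z^j\,d\mu=\int x^j\,d\mu_{\rm KM}$ for all $j$.

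If $f=0$, the case $j=1$ proves the claim. Otherwise, near infinity the Cauchy transform of $\mu$ equals that of $\mu_{\rm KM}$, namely
$$\frac{k\sqrt{z^2-f^2}-(k-1)z}{z^2-4k^2p_+p_-}.$$
Hence $z^2-f^2$ has a holomorphic square root on the connected complement of the convex hull of $\operatorname{supp}\mu$. That complement cannot contain the simple zeros $\pm f$. ∎

---

# Supplemental material 2: Bounds on the convergence rate

## 1. Introduction

We prove the three parts of Theorem 2 in order. For (b) and (c), Lemma 1 reduces the task to constructing a graded graph and bounding $\|D+D^T\|$ on $\mathbf 1^\perp$.

## 2. The lower bound

All walks have nonnegative weight. Keeping only those that close on the covering tree gives $\operatorname{Tr}A^j\ge N\int x^j\,d\mu_{\rm KM}$. With $\lambda_0=k(p_++p_-)$ and $t>0$, we get
$$e^{t\lambda_0}+Ne^{t\Lambda}\ge\operatorname{Tr}e^{tA}\ge N\int e^{tx}\,d\mu_{\rm KM}.$$
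In the variable $y=x/f$, the density (1) is at least $\pi^{-1}\sqrt{1-y^2}$. For $0<\varepsilon<1$, the interval $[(1-\varepsilon)f,f]$ therefore has mass at least some $c_\varepsilon>0$ independent of $k$.

Taking $t=(\log N)/\lambda_0$ gives
$$e^{t\Lambda}\ge c_\varepsilon e^{(1-\varepsilon)tf}-1 .$$
For fixed $p_\pm>0$, the product $tf$ is of order $\log N/\sqrt k$ and tends to infinity. Thus $\liminf\Lambda/f\ge1-\varepsilon$. ∎

## 3. Growing connectivity

We use the following bound of Bandeira and van Handel [18]. Let $X$ be a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent, symmetrically distributed and bounded by $b$ in modulus. Suppose that $\sum_j\mathbb EX_{ij}^2\le v$ for every $i$. Then, for $0<\varepsilon\le1/2$ and $u\ge0$,
$$\mathbb P\big(\|X\|\ge2(1+\varepsilon)\sqrt v+u\big)\le d\,e^{-u^2/(C_\varepsilon b^2)}, \tag{S3}$$
where $C_\varepsilon$ depends only on $\varepsilon$.

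Start with $n=k/2$ vertices and two edges $u\to v$ for every ordered pair, including $u=v$. The adjacency matrix vanishes on $\mathbf 1^\perp$. Apply the lift (S2) with $q=2$, which gives $N=2^{m-1}k$.

On the two edges $u\to v$, let $c$ take the values $b_{uv}$ and $b_{uv}+\delta_{uv}$. Here $b_{uv}$ is uniform in $W$, $\delta_{uv}$ is uniform on $\{\xi_0=1\}$, and all choices are independent. The ring has entries
$$(M_t)_{vu}=(-1)^{\xi_t(b_{uv})}\big(1+(-1)^{\xi_t(\delta_{uv})}\big).$$
In particular $M_0=0$, so the lift is graded by Lemma 2.

Fix $0<\varepsilon\le1/2$. For each $t\ne0$, the bits $\xi_t(\delta_{uv})$ are independent and fair. By Hoeffding's inequality, every row and column of every $M_t$ has at most $(1+\varepsilon)n/2$ nonzero entries, except with probability at most $2n\,2^me^{-\varepsilon^2n/2}=o(1)$. Fix such a choice of the $\delta_{uv}$.

Let $X_t$ be the part of $M+M^*$ formed by $M_{t+1},\dots,M_{t+m}$ and their adjoints. It acts on $m+1$ layers. Its signs are independent, because $\xi_{t+1},\dots,\xi_{t+m}$ form a basis. Apply (S3) with
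$$d=(m+1)n,\qquad b=2,\qquad v=2(1+\varepsilon)k,\qquad u=\varepsilon\sqrt k .$$
There are fewer than $2^m=e^{o(k)}$ values of $t$. For large $k$, a union bound therefore gives a choice of the $b_{uv}$ with
$$\max_t\|X_t\|\le\big(2\sqrt2\,(1+\varepsilon)^{3/2}+\varepsilon\big)\sqrt k .$$
Finally, $\sum_tX_t=m(M+M^*)$, and each layer belongs to $m+1$ of the $X_t$. Comparing quadratic forms gives
$$\|M+M^*\|\le\frac{m+1}m\max_t\|X_t\| .$$
As $\varepsilon$ is arbitrary, we can arrange $\|M+M^*\|\le(1+o(1))\,2\sqrt{2k-1}$. ∎

## 4. Fixed connectivity

We combine the de Bruijn shift with a tower of 2-lifts [19]. We use the theorem of Marcus, Spielman and Srivastava, in the form that allows multiple edges [20]: a bipartite multigraph with degrees $d_1,d_2\ge2$ on its two sides has an edge signing whose signed matrix has norm at most $\sqrt{d_1-1}+\sqrt{d_2-1}$.

We define nonnegative integer matrices $B_j$, with rows indexed by $\mathbb F_2^{\,j}$ and columns by $\mathbb F_2^{\,j-1}$. They have row sums $k/2$ and column sums $k$. Start with $B_1=(k/2,k/2)^T$.

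Regard $B_j$ as a bipartite multigraph and sign its edges, obtaining a matrix $S_j$. For $k\ge4$, choose the signs so that
$$\|S_j\|\le\sqrt{k-1}+\sqrt{k/2-1}.$$
For $k=2$, choose them arbitrarily. Let $B_{j+1}$ be the associated 2-lift: an edge $\{x,y\}$ of sign $(-1)^s$ gives the two edges $\{(x,b+s),(y,b)\}$, $b\in\mathbb F_2$. Then $B_{j+1}$ acts as $B_j$ on functions even in the last bit, and as $S_j$ on functions odd in it.

On $\mathbb F_2^{\,m}$ put
$$D_{xy}=(B_m)_{x,(y_1,\dots,y_{m-1})}.$$
All row and column sums equal $k$. The space $\mathbf 1^\perp$ is the orthogonal sum of
$$V_j=\{(-1)^{x_j}\phi(x_1,\dots,x_{j-1})\},\qquad1\le j\le m .$$
Summing over $y_m$ shows that $DV_m=0$. For $j<m$, the lifting rule gives
$$D\big[(-1)^{x_j}\phi\big]=2(-1)^{x_{j+1}}(S_j\phi)(x_1,\dots,x_j)\in V_{j+1}.$$
So the graph is graded.

The input has squared norm $2^{m-j+1}\|\phi\|^2$, and the output has squared norm $4\cdot2^{m-j}\|S_j\phi\|^2$. Hence $\|D|_{V_j}\|=\sqrt2\,\|S_j\|$. For $k\ge4$ it follows that
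$$\big\|(D+D^T)|_{\mathbf 1^\perp}\big\|\le2\sqrt{2k-2}+2\sqrt{k-2}\le\Big(1+\frac1{\sqrt2}\Big)\,2\sqrt{2k-1}.$$
For $k=2$, the trivial bound $\|D+D^T\|\le4$ suffices. ∎

---

## References

1. H. Kesten, Trans. Amer. Math. Soc. **92**, 336 (1959); B. D. McKay, Linear Algebra Appl. **40**, 203 (1981).
2. I. Neri and F. L. Metz, Phys. Rev. Lett. **109**, 030602 (2012), arXiv:1205.0702.
3. T. Rogers and I. Pérez Castillo, Phys. Rev. E **79**, 012101 (2009).
4. Y. He and J. Huang, *The oriented Kesten–McKay law for random regular digraphs*, arXiv:2609.05297.
5. S. Coste, arXiv:1708.00530; C. Bordenave and Y. Zhu, arXiv:2611.07104.
6. N. Hatano and D. R. Nelson, Phys. Rev. Lett. **77**, 570 (1996).
7. P. Biane and F. Lehner, arXiv:math/9912242; P. Śniady, arXiv:math/0105109.
8. C. Delorme and J.-P. Tillich, European J. Combin. **19**, 307 (1998); R. Grigorchuk and A. Żuk, Geom. Dedicata **87**, 209 (2001); W. Dicks and T. Schick, Geom. Dedicata **93**, 121 (2002).
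9. J. Boschheidgen, *On limit eigenvalue distributions associated to residual chains of groups*, arXiv:2210.15240.
10. H. Kammeyer, *A counterexample to the determinant approximation conjecture*, arXiv:2609.15567.
11. W. Lück, *$L^2$-Invariants: Theory and Applications to Geometry and K-Theory* (Springer, 2002), Question 13.52.
12. U. Haagerup and F. Larsen, J. Funct. Anal. **176**, 331 (2000). For such determinants see also F. Ben Aribi, arXiv:2202.03877.
13. Ł. Grabowski, arXiv:1409.3212, Remark 10.
14. A. Nilli, Discrete Math. **91**, 207 (1991).
15. O. Parzanchevski, arXiv:1804.08028; J. C. Mehta and L. J. Schulman, arXiv:1909.12497.
16. A. Broder and E. Shamir, Proc. 28th FOCS, 286 (1987).
17. J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).
18. A. S. Bandeira and R. van Handel, Ann. Probab. **44**, 2479 (2016), Corollary 3.12.
19. Y. Bilu and N. Linial, Combinatorica **26**, 495 (2006).
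20. A. W. Marcus, D. A. Spielman and N. Srivastava, Ann. of Math. **182**, 307 (2015); C. Hall, D. Puder and W. F. Sawin, Adv. Math. **323**, 367 (2018).
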